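# Exact Bayes and Minimax Dual Control for a Class of Stochastic Linear Quadratic Problems with Control-dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best cost that a model-free controller can achieve in a class of continuous-time stochastic linear quadratic (SLQ) problems. All system matrices and the initial state are unknown and range over a compact set. The controller sees one path of a noise-free output $y=Hx$, and the cost of learning is counted. We assume either that there is one Brownian motion whose control-dependent part reaches the output ($HD\neq0$), or that there are fewer Brownian motions than states and the coefficients are generic. We give exact formulas for the Bayes cost under every prior and for the minimax regret, together with controllers that come arbitrarily close to them. Both are obtained from a matrix Riccati equation with one space variable per Brownian motion, which we prove has a global classical solution. The results hold on every finite horizon. They also hold on the infinite horizon under exact observability and a uniform stabilizability condition, and no stabilizing gain has to be known. The Bayes formula can fail when $D=0$, and also for generic systems with two states and two Brownian motions.

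## 1 INTRODUCTION

Since Kalman [1] and Wonham [2], linear quadratic problems with known coefficients have been solved through Riccati equations. For noise depending on both the state and the control, see Ait Rami and Zhou [3]. When the coefficients are unknown, the input must regulate the system and also reveal it. Finding the input that does both at the least total cost is the dual control problem of Feldbaum [4].

Adaptive dynamic programming separates the two tasks. Building on Bian and Jiang [5], Wang and Zhang [6] gave a value iteration (VI) algorithm for the SLQ problem with one Brownian motion, which needs neither the matrices nor an initial stabilizer. Cao, Wang and Cao [7] treat indefinite weights by policy iteration. The data in [6] are exact expectations of the full state, so they stand for infinitely many runs, and the cost of collecting them is not counted. This leaves open how well a model-free controller can perform on the single run that it actually controls.

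Few exact answers to this question are known. Beneš, Karatzas and Rishel [8] and Karatzas and Ocone [9] solved scalar problems with an unknown gain. Fefferman et al. [10] treated an unknown constant drift, and Rantzer [11] solved games with adversarial disturbances. Cohen, Knochenhauer and Merkel [12] characterized the Bayes value as a viscosity solution for bounded controls and a known nondegenerate diffusion. The dimension of their Bellman equation grows quadratically with the number of unknown parameters. Closest to our aim, Carruth, Eggl, Fefferman and Rowley [13] found the Bayes and minimax-regret controllers for $dq=(aq+u)dt+dw$ with one unknown number $a$, conditionally on an assumption about the Bellman equation. They ask for a tractable treatment of several states and several unknown parameters.

In this work we give such a treatment, with no assumption on the Bellman equation, for the model of [6] with $D\ne0$. We also allow output feedback when $HD\neq0$, and generic systems with $d<n$ Brownian motions, where $n$ is the number of states. The main result is Theorem 3, which has three features.

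1. It gives the exact Bayes cost and the exact minimax regret when all matrices and the initial state are unknown within a compact set.
2. Its Riccati equation has only $d$ space variables, whatever the number of states and unknown coefficients. For the model of [6], $d=1$.
3. For $d=1$, $HD\ne0$ and a finite horizon, it needs no genericity, controllability or observability. Thus $n$ may be just an upper bound on the order.

The infinite horizon requires Assumption 2 below. The additive-noise equation of [13] is not covered.

The proof shows that a probing signal of arbitrarily small energy reveals everything relevant except the drift of the driving Brownian motion. No input can speed up the learning of that drift, so the remaining problem has no dual effect in the sense of Bar-Shalom and Tse [14].

Several tools come from earlier work. Quadratic variation is used as an observation by Crisan, Kouritzin and Xiong [15]. Universal inputs for deterministic systems appear in Sussmann [16] and Sontag, Wang and Megretski [17]. The filter for a Brownian drift is classical, see Karatzas and Zhao [18]. Our Riccati equation is a Markovian form of the backward stochastic Riccati equation, whose adapted solvability was proved by Tang [19]. The passage from Bayes to minimax rules follows Wald [20] and [13].

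Section 2 states the problems. Section 3 studies the Riccati equation, and Section 4 shows what one output path reveals. Section 5 gives the controller and the main theorem. Sections 6 and 7 contain examples and conclusions.

**Notations.** $M^\top$ is the transpose of $M$, $M^\dagger$ is its pseudoinverse, and $e_1,e_2,\dots$ are coordinate vectors. Symmetric matrices are ordered as quadratic forms. $\langle X\rangle$ denotes quadratic variation, and $\psi(s)=\max(1-s,0)$. In Section 4, "Hölder" means Hölder continuous with exponent $1/5$.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

Consider the system
$$
dx=(Ax+Bu)\,dt+G(x,u)\,dw,\qquad x(0)=x_0,\qquad y=Hx, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $w$ is a $d$-dimensional standard Brownian motion, and
$$G(x,u)=[\,C_1x+D_1u,\ \dots,\ C_dx+D_du\,].$$
We identify (1) with the point $\sigma=(A,B,C_j,D_j,H,x_0)$ of a Euclidean space, and drop the index $j$ when $d=1$. For known $Q\ge0$, $R>0$ and $0<T\le\infty$, the cost is
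$$
J_T(\sigma)=\mathbb E\int_0^T(y^\top Qy+u^\top Ru)\,dt .
$$
The setting of [6] is $d=1$, $H=I$, $T=\infty$.

**Definition 1** A *controller* consists of deterministic times $0=t_0<t_1<\cdots\to\infty$ and Borel maps $\phi_i$, square integrable in $t$, such that $u(t)=\phi_i(t,y|_{[0,t_i]})$ on $[t_i,t_{i+1})$.

The closed loop is then well defined, interval by interval. The controller knows only that $\sigma$ belongs to a set $\mathcal K$ of the following kind.

**Assumption 1** $\mathcal K$ is compact, and one of the following holds.

**(a)** $d=1$, and $HD\ne0$ for every $\sigma\in\mathcal K$.

**(b)** $d<n$, and every $\sigma\in\mathcal K$ satisfies:

- (b1) The pair $(C_1,D_1)$ is controllable.
- (b2) $D_1e_1,\dots,D_de_1$ are linearly independent.
- (b3) Let $\ell_1$ be the first row of $H$ and $\ell_{i+1}=\sum_j(\ell_iD_je_1)\,\ell_iC_j$. The matrix $L$ with rows $\ell_1,\dots,\ell_n$ is invertible.
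- (b4) If a linear map $F(x,v)$ lies in the range of $G(x,v)$ whenever $G(x,v)$ has rank $d$, then $F=G\theta$ for a constant $\theta\in\mathbb R^d$.

**Problem (B)** Given a prior $\pi$ on $\mathcal K$, minimize $\int J_T\,d\pi$ over all controllers.

**Problem (M)** Given continuous functions $a>0$ and $b$ on $\mathcal K$, minimize $\sup_{\mathcal K}(J_T-b)/a$ over all controllers.

If $a=1$ and $b$ is the optimal cost of the known system, Problem (M) asks for the minimax regret. If $b=0$ and $a$ is that optimal cost, assumed positive, it asks for the best competitive ratio.

We first check that case (b) is generic.

**Lemma 1** For $d<n$, conditions (b1)–(b4) hold outside a proper algebraic set of systems.

**Proof** Conditions (b1)–(b3) are rank conditions on polynomial matrices. Consider the linear map sending $F$ to the $(d+1)$-minors of $[F,G]$, viewed as polynomials in $(x,v)$. Under (b2), its kernel contains the $d$-dimensional space $\{G\theta\}$, and (b4) says that its rank is as large as this allows. It therefore suffices to give examples.

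For (b1) and (b3), take $C_1=\mathrm{diag}(1,\dots,n)$, $\ell_1^\top=D_1e_1=(1,\dots,1)^\top$, and $C_j=0$ for $j>1$. Both conditions reduce to a Vandermonde determinant.

For (b2) and (b4), let the $j$th column of $G$ be $v_1e_j+x_1e_{j+1}$. Two $d$-minors of $G$ equal $v_1^d$ and $x_1^d$. If $F=G\varphi$ wherever $G$ has rank $d$, Cramer's rule shows that $v_1^d\varphi$ and $x_1^d\varphi$ are polynomials. Hence $\varphi$ is a polynomial. It is homogeneous of degree zero, so it is constant. ∎

**Definition 2** For an orthogonal $d\times d$ matrix $O$ and $\theta\in\mathbb R^d$, the *tilt* $\sigma^{O,\theta}$ is obtained by replacing $dw$ with $O\,dw+\theta\,dt$ in (1). The *Markov parameters* of $\sigma$ are the matrices $H\Pi[x_0,B,D_1,\dots,D_d]$, where $\Pi$ runs over all words in $A,C_1,\dots,C_d$, including the empty word. We write $\sigma\sim\sigma'$ if $\sigma'$ has the Markov parameters of a tilt of $\sigma$. The *class* of $\sigma$ is $[\sigma]=\{\sigma'\in\mathcal K:\sigma\sim\sigma'\}$.

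Tilts compose as Euclidean motions and act linearly on Markov parameters, so $\sim$ is an equivalence relation.

We will compare (1) with the *reduced system*
$$
dx=(Ax+Bu)\,dt+G(x,u)\,dZ,\qquad x(0)=\xi,\qquad y=Hx, \tag{2}
$$
where $Z$ is a Brownian motion with drift $\theta$ and $u$ is a nonanticipating functional of $Z$. The laws of $Z$ for different $\theta$ are equivalent on bounded intervals. Hence $x$ is one functional of $Z$, the same for all $\theta$. For $T<\infty$ and $\gamma\ge0$, put
$$
I^{T,\gamma}_\sigma(\xi,u,\theta)=\mathbb E_\theta\Big[\int_0^T(y^\top Qy+u^\top Ru)\,dt+\gamma|x(T)|^2\Big].
$$

Borel choices below use the measurable maximum theorem [21, Theorem 18.19]. It states that the maximizers of a continuous function over a measurable correspondence with nonempty compact values form another such correspondence, which has a measurable selection. Applied one coordinate at a time, it shows that lexicographic minima are Borel.

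**Lemma 2** Let Assumption 1 hold.

(i) For $\sigma\sim\sigma'$ in $\mathcal K$, the pair $(O,\theta)=(O(\sigma,\sigma'),\theta(\sigma,\sigma'))$ in Definition 2 is unique and continuous in $(\sigma,\sigma')$. The relation $\sim$ is closed, and $|\theta(\sigma,\sigma')|\le\kappa$ for a constant $\kappa$.

(ii) Let $\bar\sigma$ be the lexicographic minimum of $[\sigma]$, and put $Z(t)=O(\bar\sigma,\sigma)w(t)+\theta(\bar\sigma,\sigma)t$. Under any controller, $y=\bar H\bar x$, where $\bar x$ solves (2) with the coefficients and initial state $\bar x_0$ of $\bar\sigma$. The input is a nonanticipating functional of $Z$, the same for all members of the class. Consequently
$$J_T(\sigma)=I^{T,0}_{\bar\sigma}\big(\bar x_0,u,\theta(\bar\sigma,\sigma)\big),\qquad T<\infty. \tag{3}$$

**Proof** In case (a), put $W=\mathrm{vec}(HD)$ and $\beta=\mathrm{vec}(HB)$. In case (b), put $W=L[D_1e_1,\dots,D_de_1]$ and $\beta=LBe_1$. In both cases $W$ has rank $d$. The recursion in (b3) shows that $L$ is unchanged by tilting, and that $W$ and $\beta$ are polynomials in the Markov parameters. A tilt sends $(W,\beta)$ to $(WO,\beta+W\theta)$. Therefore
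$$
O=W(\sigma)^\dagger W(\sigma'),\qquad \theta=W(\sigma)^\dagger\big(\beta(\sigma')-\beta(\sigma)\big), \tag{4}
$$
and (i) follows by compactness.

Next, drive two systems with equal Markov parameters by the same $u$ and $w$. The pair of states stays in the span of the vectors $(\Pi c,\Pi'c')$, where $\Pi,\Pi'$ are corresponding words and $c,c'$ are corresponding columns of $[x_0,B,D_1,\dots,D_d]$. The two outputs agree on this span. Applying this to $\sigma$ and the matching tilt of $\bar\sigma$ gives $y=\bar H\bar x$. Induction over the intervals of Definition 1 gives the rest of (ii). ∎

## 3 AN OFF-LINE RICCATI EQUATION FOR THE REDUCED PROBLEM

In this section $\sigma\in\mathcal K$ is given, and only the drift $\theta$ in (2) is unknown. Let $\mu$ be a law on $\{|\theta|\le\kappa\}$, and define
$$
\Lambda(t,z)=\int e^{\theta\cdot z-|\theta|^2t/2}\mu(d\theta),\qquad
\mu_{t,z}(d\theta)=\frac{e^{\theta\cdot z-|\theta|^2t/2}}{\Lambda(t,z)}\mu(d\theta),\qquad
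\hat\theta=\nabla_z\log\Lambda .
$$
If $\theta$ has law $\mu$, its posterior at time $t$ is $\mu_{t,Z(t)}$, with mean $\hat\theta(t,Z(t))$. The process $Z-\int\hat\theta\,dt$ is a Brownian motion in the filtration of $Z$. The function $\hat\theta$ and its derivatives are bounded in terms of $\kappa$.

For a symmetric matrix function $P(t,z)$, write $P_j=\partial_{z_j}P+\hat\theta_jP$ and
$$
\begin{aligned}
M&=A^\top P+PA+\textstyle\sum_j\big(C_j^\top PC_j+C_j^\top P_j+P_jC_j\big),\\
N&=B^\top P+\textstyle\sum_jD_j^\top(PC_j+P_j),\qquad S=R+\sum_jD_j^\top PD_j .
\end{aligned}
$$
Our Riccati equation and its gain are
$$
\partial_tP+\tfrac12\Delta_zP+\hat\theta\cdot\nabla_zP+M+H^\top QH-N^\top S^{-1}N=0,\qquad P(T,\cdot)=\gamma I, \tag{5}
$$
$$K(t,z)=-S^{-1}N .$$
For $\mu=\delta_0$ and $d=1$, (5) is the differential Riccati equation on which the VI algorithm of [6] is built.

**Theorem 1** Let $T<\infty$ and $\gamma\ge0$. Equation (5) has a unique classical solution on $[0,T]\times\mathbb R^d$ with $P\ge0$ and $P,\nabla_zP$ bounded. It satisfies
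$$
\xi^\top P(t,z)\xi=\min_u\int I_\sigma^{T-t,\gamma}(\xi,u,\theta)\,\mu_{t,z}(d\theta),\qquad -\kappa P\le P_j\le\kappa P. \tag{6}
$$
For $(t,z)=(0,0)$, the minimum is attained by the feedback $u(s)=K(s,Z(s))x(s)$. The functions $P$ and $K$ are bounded and Hölder continuous in $(t,z)$, uniformly in $(\sigma,\mu)$. They are jointly continuous in $(\sigma,\mu,t,z)$, with the weak topology on $\mu$.

**Proof** Write (5) as $\partial_tP+\frac12\Delta P+\Phi(t,z,P,\nabla P)=0$. The map $\Phi$ is bounded and Lipschitz on sets where $P$ and $\nabla P$ are bounded and $S\ge R/2$. The heat semigroup satisfies $\|\nabla e^{s\Delta/2}f\|_\infty\le cs^{-1/2}\|f\|_\infty$. Hence the equation
$$
P(t)=e^{(t'-t)\Delta/2}P(t')+\int_t^{t'}e^{(s-t)\Delta/2}\Phi(s)\,ds \tag{7}
$$
can be solved by contraction in $C^1_b$ on a short interval before $t'$. If $P(t')\ge0$, the length of this interval depends only on a bound for $\|P(t')\|_{C_b^1}$.

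Start at $t'=T$ and take the maximal solution. By the standard estimates for heat potentials [22], a bounded source makes $P$ and $\nabla P$ Hölder continuous. The source is then Hölder continuous, so $P$ is classical.

Start (2) at a time $t$ in the interval of existence, with $Z(t)=z$ and $\theta$ distributed as $\mu_{t,z}$. For an input of finite expected energy, $\mathbb E\sup|x|^2<\infty$. Itô's formula for $x^\top P(s,Z)x$ and (5) then give
$$
\int I^{T-t,\gamma}_\sigma(\xi,u,\theta)\,\mu_{t,z}(d\theta)=\xi^\top P(t,z)\xi+\mathbb E\int_t^T(u-Kx)^\top S(u-Kx)\,ds. \tag{8}
$$
Other inputs have infinite cost. This proves the first formula in (6), the optimality of the feedback, and uniqueness. It also gives $P\ge0$, and the choice $u=0$ bounds $P$ uniformly.

To bound the gradient, multiply that formula by $\Lambda$:
$$
\Lambda(t,z)\,\xi^\top P(t,z)\xi=\min_u\int I^{T-t,\gamma}_\sigma(\xi,u,\theta)\,e^{\theta\cdot z-|\theta|^2t/2}\mu(d\theta).
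$$
Neither the set of inputs nor the nonnegative factor $I^{T-t,\gamma}_\sigma$ depends on $z$. Hence
$$(\Lambda P)(t,z')\le e^{\kappa|z'-z|}(\Lambda P)(t,z).$$
Since $\partial_{z_j}(\Lambda P)=\Lambda P_j$, this gives the second part of (6). Thus $\|P(t)\|_{C_b^1}$ stays bounded, and the solution extends to $[0,T]$. All the estimates are uniform in $(\sigma,\mu)$.

Finally, let $(\sigma_k,\mu_k)\to(\sigma,\mu)$. The corresponding solutions and their gradients are bounded and equicontinuous, and the functions $\hat\theta$ converge locally uniformly. Every limit point solves (7) for $(\sigma,\mu)$, so uniqueness gives continuity. ∎

For a law $\rho$ on $[\sigma]$, let $\mu$ be the law of $\theta(\sigma,\sigma')$ when $\sigma'$ has law $\rho$. We write $P^{T,\gamma}_{\sigma,\rho}$ for the resulting matrix $P(0,0)$, and $u_\rho$ for the optimal input from a given $\xi$. The next lemma gives one Riccati feedback that serves a whole class.

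**Lemma 3** Let $f$ be continuous on $\mathcal K$. The function
$$g(\rho)=\xi^\top P^{T,\gamma}_{\sigma,\rho}\,\xi-\int f\,d\rho$$
has a maximizer $\rho^*$ among the laws on $[\sigma]$, which can be chosen Borel in $(\sigma,\xi)$. Moreover,
$$
I^{T,\gamma}_\sigma\big(\xi,u_{\rho^*},\theta(\sigma,\sigma')\big)\le f(\sigma')+g(\rho^*)\qquad\text{for every }\sigma'\in[\sigma].
$$

**Proof** By Lemma 2, the set of pairs $(\sigma,\rho)$ with $\rho([\sigma])=1$ is compact. By Theorem 1, $g$ is continuous in $(\sigma,\rho,\xi)$. The first claim follows from the measurable maximum theorem.

Write $E(u,\sigma')=I^{T,\gamma}_\sigma(\xi,u,\theta(\sigma,\sigma'))-f(\sigma')$, so that $g(\rho)=\min_u\int E(u,\cdot)\,d\rho$. For $\rho_s=(1-s)\rho^*+s\delta_{\sigma'}$ and $0<s<1$,
$$
g(\rho^*)\ge g(\rho_s)\ge(1-s)g(\rho^*)+sE(u_{\rho_s},\sigma').
$$
Thus $E(u_{\rho_s},\sigma')\le g(\rho^*)$. As $s\downarrow0$, the gains converge pointwise and boundedly. By Gronwall's inequality the states and inputs converge in mean square, and the claim follows. ∎

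For the infinite horizon we use a counterpart of the observability and stabilizability hypotheses of [6].

**Assumption 2** (used only when $T=\infty$)

(i) Every $\sigma\in\mathcal K$ is exactly observable: with $u=0$, the only initial state for which $Qy=0$ almost surely on $[0,1]$ is zero.

(ii) There is $c>0$ such that $P^{T,0}_{\sigma,\rho}\le cI$ for all $T<\infty$, all $\sigma\in\mathcal K$ and all laws $\rho$ on $[\sigma]$.

**Remark 1.** By (6), condition (ii) is necessary for the reduced systems to have uniformly bounded worst-case cost from all unit initial states. It holds if, for each $\sigma$, some gain stabilizes in mean square all the tilts $\sigma^{I,\theta(\sigma,\sigma')}$ with $\sigma'\in[\sigma]$. Indeed, the cost of that gain stays bounded for nearby systems and drifts, $\sim$ is closed, and $\mathcal K$ is compact. The gain may depend on $\sigma$ and need not be known.

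The value iterates $P^{T,0}_{\sigma,\rho}$ increase with $T$. Under Assumption 2 we denote their limit by $P^\infty_{\sigma,\rho}$.

**Lemma 4** Under Assumptions 1 and 2, there is $\alpha\in(0,c]$ such that, for all $\sigma,\rho$, all $\gamma\ge c$ and all integers $T\ge1$,
$$
P^\infty_{\sigma,\rho}\le P^{T,\gamma}_{\sigma,\rho}\le P^{T+1,0}_{\sigma,\rho}+\frac{\gamma c}{\alpha}\Big(1-\frac\alpha c\Big)^TI .
$$
In particular, the value iterates converge uniformly and geometrically.

**Proof** If $\xi^\top P^{1,0}_{\sigma,\rho}\xi=0$, then the optimal input and $Qy$ vanish almost surely on $[0,1]$. By equivalence of laws this also holds for $\theta=0$, so $\xi=0$. Continuity and compactness give $P^{1,0}_{\sigma,\rho}\ge\alpha I$. Each posterior $\mu_{t,z}$ again comes from a law on $[\sigma]$, so the bounds $\alpha I$ and $cI$ apply from any starting time.

For the first inequality, use the optimal input for $(T,\gamma)$ up to time $T$ and continue optimally up to any later horizon. The continuation costs at most $c\,\mathbb E|x(T)|^2$.

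For the second, use the optimal input for $(T+1,0)$, and let $U_k$ be its expected cost after time $k$. For $k\le T$,
$$U_k\le c\,\mathbb E|x(k)|^2,\qquad U_k-U_{k+1}\ge\alpha\,\mathbb E|x(k)|^2 .$$
Hence $\alpha\,\mathbb E|x(T)|^2\le U_T\le(1-\alpha/c)^Tc|\xi|^2$. Using this input in the problem $(T,\gamma)$ gives the result. ∎

## 4 ON-LINE RECONSTRUCTION FROM ONE OUTPUT PATH

Lemma 2 shows that no controller can learn more than $\bar\sigma$ and $Z$. We now show that an arbitrarily weak probing signal reveals both.

**Definition 3** A function $r\in L^4([0,1];\mathbb R^m)$ is *rich* if it has the following two properties.

- (R1) For every nondegenerate closed interval $\mathcal I\subset[0,1]$, every $v\in\mathbb Q^m$, every index $l$ and every Hölder function $\zeta:\mathcal I\to\mathbb R$, the set $\{t\in\mathcal I:|r(t)-v-\zeta(t)e_l|\le2^{-k}\}$ has measure at least $3^{-k}$ for infinitely many $k$.
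- (R2) There are numbers $\delta_k>0$ such that the following holds. If $q(t,v)$ is a polynomial in $v$ with Hölder coefficients and $q(t,\cdot)\not\equiv0$ for every $t$, then $\{t:|q(t,r(t))|\le\delta_k\}$ has measure at most $2^{-k}$ for all large $k$.

**Lemma 5** The rich functions contain a dense $G_\delta$ subset of $L^4$.

**Proof** We use the following averaging fact. If $s$ is bounded and $1$-periodic, then
$$\int_{\mathcal I} F(t,s(\nu t))\,dt\to\int_{\mathcal I}\int_0^1F(t,s(t'))\,dt'\,dt\qquad(\nu\to\infty),$$
uniformly over compact families of continuous functions $F$.

For (R1), fix $\mathcal I$ with rational endpoints, $v$, $l$ and an integer $i$. Consider the set of $r$ for which some $k\ge i$ satisfies
$$
\min_\zeta\int_{\mathcal I}\psi\big(2^k|r-v-\zeta e_l|\big)\,dt>3^{-k},
$$
where $\zeta$ runs over the compact set of functions with Hölder norm at most $i$. This set is open. To see that it is dense, replace any given function on a short interval $\mathcal I'\subset\mathcal I$ by $v+s(\nu t)e_l$, where $s$ is a sawtooth with range $[-i-1,i+1]$. The integral over $\mathcal I'$ tends to $|\mathcal I'|2^{-k}/(2i+2)$ uniformly in $\zeta$, and this exceeds $3^{-k}$ for large $k$.

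For (R2), let $\mathcal Q_k$ be the compact family of $q$ with degree and Hölder norm at most $k$, whose coefficient vector has norm at least $1/k$ at every time. Consider the set of $r$ for which some $\delta>0$ satisfies
$$\max_{q\in\mathcal Q_k}\int_0^1\psi\Big(\frac{|q(t,r(t))|}{2\delta}\Big)dt<2^{-k-1}.$$
This set is open. For density, take $r=r_0+s(\nu t)$, with $r_0$ continuous and with the values of $s$ uniformly distributed on a small cube. A nonzero polynomial vanishes only on a null set. Hence the averaged integral decreases to zero as $\delta\downarrow0$, uniformly on $\mathcal Q_k$ by Dini's theorem. Choose $\delta$ small and then $\nu$ large.

By Baire's theorem, the intersection of these countably many sets is dense. Its members satisfy (R1) and (R2). ∎

Fix a rich $r$ and extend it periodically. A controller is *probing* if
$$u(t)=v_i+\eta_ir(t)\quad\text{on }[t_i,t_{i+1}),$$
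where $\eta_i\in(0,1]$ is a constant and $v_i$ is a Borel function of $y|_{[0,t_i]}$.

Given such a controller, call a quantity *known at time $t$* if one Borel function of $y|_{[0,t]}$ equals it almost surely for every $\sigma\in\mathcal K$. A process is *known* if its value at each $t>0$ is known at time $t$.

**Theorem 2** Under Assumption 1 and any probing controller, $\bar\sigma$ is known at every positive time and $Z$ is a known process.

Before the proof we record four facts and a lemma. Constants in this section may depend on the path.

- The paths of $x$ are locally Hölder. This follows from $\int_s^t|r|^2\le C|t-s|^{1/2}$, the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion, applied conditionally on each $[t_i,t_{i+1}]$.
- By (R1), in every time interval $u$ spends positive time in every open set. So if $F$ is continuous and $\int_0^tF(s,u(s))\,ds$ is known, then $F(t,v)$ is known. It is the limit of the averages of the integrand over $\{s\in(t-1/k,t):|u(s)-v|<1/k\}$. We call this *local averaging*.
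- Karandikar [23] gives one nonanticipating Borel map that computes $\int Y_-\,dX$ almost surely from the paths of $Y$ and $X$, for every semimartingale $X$ and every adapted càdlàg $Y$. Such integrals of known processes, and hence their quadratic variations, are known.
- Let $\mathcal M_k$ be continuous local martingales starting at zero, and let $c_k>0$ be deterministic. By the exponential martingale inequality and the Borel–Cantelli lemma, almost surely for all large $k$,
$$|\mathcal M_k|\le\tfrac12c_k\langle\mathcal M_k\rangle+k/c_k\quad\text{at all times}. \tag{9}$$
Taking $c_k=2^{k/2}$ shows that $\langle\mathcal M_k\rangle(t)=O(2^{-k})$ implies $\mathcal M_k(t)\to0$.

**Lemma 6** Let $X$ be a known process with $dX=f(t,u(t))\,dt+\Gamma(t,u(t))\,dw$, where $f(t,v)$ and $\Gamma(t,v)$ are affine in $v$ with continuous adapted coefficients. Let $g(t,v)$ be known, piecewise continuous in $t$, and locally Lipschitz in $v$ uniformly on bounded time intervals.

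(i) $\Gamma\Gamma^\top(t,v)$ is known for every $v$.

(ii) If the support of $g$ in $v$ is bounded on bounded time intervals, then $\int g(s,u(s))\,dX$ is known.

(iii) If $g$ is continuous and $g\Gamma\equiv0$, then $gf$ is known.

(iv) Suppose $dX=\Gamma^\circ(t,u(t))\,dZ^\circ$, where $Z^\circ$ is a Brownian motion with constant drift and $\Gamma^\circ$ is known and affine in $v$ with Hölder coefficients. If $q=\det(\Gamma^{\circ\top}\Gamma^\circ)$ satisfies $q(t,\cdot)\not\equiv0$ for every $t$, then $Z^\circ$ is known.

**Proof** (i) Apply local averaging to $\langle X\rangle$.

(ii) Choose step functions $r_k$ with
$$\int_0^1\min(1,|r-r_k|^2)(1+|r|^2)\,dt\le2^{-k},$$
and form $u_k$ from $r_k$ as $u$ is formed from $r$. The integrals $\int g(s,u_k(s))\,dX$ are known by [23]. Their errors have drift $O(2^{-k/2})$ and quadratic variation $O(2^{-k})$. By (9), the errors tend to zero almost surely.

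(iii) For a Lipschitz cutoff $\chi$, part (ii) shows that $\int\chi(u)g\,dX=\int\chi(u)gf\,dt$ is known. Apply local averaging.

(iv) Take cutoffs $0\le\chi_k\le1$ equal to $1$ on $\{|v|\le2^k\}$, and put
$$g_k=\frac{\chi_k\,\mathrm{adj}(\Gamma^{\circ\top}\Gamma^\circ)\,\Gamma^{\circ\top}}{\max(q,\delta_k)},\qquad\text{so that}\qquad g_k\Gamma^\circ=\chi_k\min(1,q/\delta_k)\,I .$$
Split a bounded time interval at the integers and at the $t_i$. On each piece apply (R2) to $q(t,v_i+\eta_i\,\cdot)$, with the coefficients extended as constants outside the piece. Together with Chebyshev's inequality for $u$, this shows that $g_k\Gamma^\circ=I$ along the path, outside a set of times of measure $O(2^{-k})$. By (9), the known processes $\int g_k\,dX$ converge almost surely to $Z^\circ$. ∎

**Proof of Theorem 2** In each case we find a system $\sigma^\circ$ with known Markov parameters and a known process $Z^\circ=O_0w+\theta_0t$, such that $\sigma$ has the Markov parameters of $(\sigma^\circ)^{O_0,\theta_0}$.

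*Case (a), Step 1: the diffusion of one output.* By Lemma 6(i), $(\ell Cx+\ell Dv)^2$ is known for each row $\ell$ of $H$. We can therefore select the first row $\ell_0$ and index $l$ with $d_0=\ell_0De_l\ne0$. After changing the signs of $C$, $D$ and $w$ if necessary, $d_0>0$. The coefficients of the known square then determine
$$\Gamma(t,v)=\ell_0Cx(t)+\ell_0Dv.$$
Put $\theta_0=\ell_0Be_l/d_0$, $A^\circ=A-\theta_0C$, $B^\circ=B-\theta_0D$ and $Z^\circ=w+\theta_0t$. Then
$$dx=(A^\circ x+B^\circ u)\,dt+(Cx+Du)\,dZ^\circ,$$
and $f^\circ(t,v)=\ell_0A^\circ x(t)+\ell_0B^\circ v$ does not depend on the $l$th coordinate of $v$.

*Step 2: the drift of that output.* We read the drift at the times when the input almost cancels the noise. Let $\mathcal I$ be a closed interval inside one period of $r$ and one $[t_i,t_{i+1}]$, and let $v\in v_i+\eta_i\mathbb Q^m$. The function $\zeta(t)=-\Gamma(t,v)/d_0$ is known and Hölder, and $\Gamma(t,v+\zeta(t)e_l)=0$. Define
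$$g_k(t)=\psi\big(2^{k-1}|u(t)-v-\zeta(t)e_l|\big),\qquad m_k=\int_{\mathcal I}g_k\,dt .$$
By (R1), $m_k\ge3^{-k}/2$ for infinitely many $k$. Where $g_k\ne0$, both $\Gamma(t,u(t))$ and $f^\circ(t,u(t))-f^\circ(t,v)$ are $O(2^{-k})$. Hence
$$
\int_{\mathcal I}g_k\,d(\ell_0x)=\int_{\mathcal I}g_kf^\circ(t,v)\,dt+O(2^{-k}m_k)+\mathcal M_k,\qquad\langle\mathcal M_k\rangle=O(4^{-k}m_k).
$$
Apply (9) with $c_k=(7/2)^k$. Along the indices with $m_k\ge3^{-k}/2$,
$$|\mathcal M_k|/m_k=O\big((7/8)^k+k(6/7)^k\big)\to0 .$$
Along these indices, the upper limit of $m_k^{-1}\int_{\mathcal I}g_k\,d(\ell_0x)$ therefore lies between the extremes of $f^\circ(\cdot,v)$ on $\mathcal I$. This upper limit is known by Lemma 6(ii). Shrinking $\mathcal I$ to its right endpoint shows that $f^\circ(t,v)$ is known for a dense set of $v$, and hence for all $v$.

*Step 3: the noise and the Markov parameters.* Lemma 6(iv), applied to $\ell_0x-\int f^\circ(s,u)\,ds$, shows that $Z^\circ$ is known.

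Now let $\ell=\ell(\sigma)$ be any row vector for which $\ell x$ is known, and take $X=(\ell x,Z^\circ)^\top$. Lemma 6(i) gives $\ell Cx+\ell Dv$. Lemma 6(iii), with $g=(1,-\ell Cx-\ell Dv)$, gives $\ell A^\circ x+\ell B^\circ v$. By induction, $H\Pi x$, $H\Pi B^\circ$ and $H\Pi D$ are known for every word $\Pi$ in $A^\circ$ and $C$. Letting $t\downarrow0$ gives $H\Pi x_0$. These are the Markov parameters of $\sigma^\circ=(A^\circ,B^\circ,C,D,H,x_0)$.

*Case (b), Step 1: the state.* If $\ell_ix$ is known, so is $\sum_j(\ell_iC_jx+s\,\ell_iD_je_1)^2$ for every real $s$. The coefficient of $s$ is $2\ell_{i+1}x$. Thus $Lx$ is known. The change of coordinates by $L$ preserves the Markov parameters and conditions (b1), (b2), (b4). We may therefore assume that $x$ is known.

*Step 2: the path determines polynomials.* Almost surely, along one sequence of partitions, the covariation sums of all pairs of monomials in $x$ converge to the values given by Itô's formula. By bilinearity, the same holds for all polynomials at once.

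Fix such a path, and let $\mathcal Z$ be the space of polynomials vanishing on $x([0,t])$. For $\varphi\in\mathcal Z$, the quadratic variation of $\varphi(x)$ is zero, so $\nabla\varphi(x)\cdot(C_1x+D_1u)=0$ almost everywhere on $[0,t]$. By local averaging, this holds with any $v$ in place of $u$.

Hence $\mathcal Z$ is invariant under differentiation along the vector fields $C_1x$ and $D_1v$. It is then invariant under their iterated commutators, which include the constant fields $C_1^kD_1v$ up to sign. By (b1), $\mathcal Z$ is invariant under all partial derivatives. It contains no nonzero constant, so $\mathcal Z=\{0\}$. Consequently, a polynomial of bounded degree in $(x,v)$ whose values along the path are known for all $v$ has known coefficients.

*Step 3: the coefficients and the noise.* By Step 2 and Lemma 6(i), $H$, $x_0$ and the polynomial $GG^\top$ are known. Let $G^\circ$ be the lexicographically least linear $n\times d$ matrix function with $G^\circ G^{\circ\top}=GG^\top$. Its columns lie in the range of $G$. By (b4) and (b2), $G=G^\circ O_0$ for a constant orthogonal $O_0$.

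Put $q=\det(G^{\circ\top}G^\circ)$ and $g=qI-G^\circ\,\mathrm{adj}(G^{\circ\top}G^\circ)\,G^{\circ\top}$. Then $gG=0$, and the kernel of $g$ is the range of $G$ wherever $q\ne0$. By Lemma 6(iii) and Step 2, the polynomial $g(x,v)(Ax+Bv)$ is known. Let $(A^\circ,B^\circ)$ be the least-norm pair giving the same polynomial. By (b4),
$$Ax+Bv=A^\circ x+B^\circ v+G^\circ(x,v)\theta_0$$
for a constant $\theta_0$. Thus $dx-(A^\circ x+B^\circ u)\,dt=G^\circ(x,u)\,dZ^\circ$ with $Z^\circ=O_0w+\theta_0t$. By (b2), $q(x,\cdot)\not\equiv0$ for every $x$, so $Z^\circ$ is known by Lemma 6(iv). Let $\sigma^\circ$ be given by $A^\circ,B^\circ,G^\circ,H,x_0$.

*Conclusion in both cases.* The class $[\sigma]$ consists of the members of $\mathcal K$ that have a tilt with the Markov parameters of $\sigma^\circ$. By (4) this relation is closed, so $\bar\sigma$ is a Borel function of those parameters. Formula (4) also yields the pair $(\bar O,\bar\theta)$ for which $\bar\sigma^{\bar O,\bar\theta}$ has these parameters. By the uniqueness in Lemma 2, $Z=\bar OZ^\circ+\bar\theta t$, which is known. ∎

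## 5 MODEL-FREE ALGORITHM AND ITS OPTIMALITY

For a law $\rho$ carried by a single class, with representative $\bar\sigma$, define
$$
V_T(\rho)=\bar x_0^\top P^{T,0}_{\bar\sigma,\rho}\,\bar x_0\quad(T<\infty),\qquad V_\infty(\rho)=\bar x_0^\top P^\infty_{\bar\sigma,\rho}\,\bar x_0 .
$$
Let $\pi_{\bar\sigma}$ be the conditional law of $\sigma$ given $\bar\sigma$ under $\pi$. Put
$$
\lambda=\sup_\rho\frac{V_T(\rho)-\int b\,d\rho}{\int a\,d\rho}, \tag{10}
$$
where $\rho$ runs over the laws carried by a single class.

The controller works in blocks of length $T_0$, with a terminal weight $\gamma$ and steps $h_k\le1$ dividing $T_0$. If $T<\infty$, we take $T_0=T$ and $\gamma=0$, and only block $0$ is used.

**Algorithm 1**

1. Apply $u=h_0r$ on $[0,h_0)$ and compute $\bar\sigma$ by Theorem 2. From then on, track $Z$ and $\bar x$.
2. For Problem (B), set $\rho_0=\pi_{\bar\sigma}$. For Problem (M), let $\rho_0$ be the maximizer in Lemma 3 for $\bar\sigma$, $(T_0,\gamma)$, $\xi=\bar x_0$ and $f=b+\lambda a$.
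3. At the start of each block $k\ge1$, let $\rho_k$ be the maximizer in Lemma 3 for $\bar\sigma$, $(T_0,\gamma)$, $\xi=\bar x(kT_0)$ and $f=0$.
4. In block $k$, solve (5) for $(\bar\sigma,\rho_k,T_0,\gamma)$. At each point $t_i>0$ of the grid of step $h_k$, apply until the next grid point
$$u(t)=K\big(t_i-kT_0,\ Z(t_i)-Z(kT_0)\big)\,\bar x(t_i)+h_kr(t).$$

**Theorem 3** Let Assumption 1 hold. Let $T<\infty$, or let $T=\infty$ and Assumption 2 hold. Then, for every prior $\pi$ and all continuous $a>0$ and $b$,
$$
\inf_{\text{controllers}}\int J_T\,d\pi=\int V_T(\pi_{\bar\sigma})\,\pi(d\sigma), \tag{11}
$$
$$
\inf_{\text{controllers}}\ \sup_{\sigma\in\mathcal K}\frac{J_T(\sigma)-b(\sigma)}{a(\sigma)}=\lambda. \tag{12}
$$
For every $\varepsilon>0$, Algorithm 1 with suitable parameters is within $\varepsilon$ of the corresponding infimum.

We first estimate the effect of sampling and probing.

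**Lemma 7** Algorithm 1 is a probing controller. Given the past and $\bar x(kT_0)=\xi$, the expected cost of block $k$, including the term $\gamma|\bar x((k+1)T_0)|^2$, differs from
$$I^{T_0,\gamma}_{\bar\sigma}\big(\xi,u_{\rho_k},\theta(\bar\sigma,\sigma)\big)$$
by at most $\omega(h_k)(1+|\xi|^2)$. Here $\omega(h)\to0$ as $h\to0$, and $\omega$ does not depend on $\sigma$, $\xi$ or $k$.

**Proof** Suppose the algorithm is a probing controller before $t_i$. By Theorem 2, $\bar\sigma$ and $Z|_{[0,t_i]}$ are known at time $t_i$. The state $\bar x(t_i)$ is a Borel functional of these, the same for every drift. So the next input has the required form, and the first claim follows by induction.

Let $(x^*,u^*)$ be the state and input of the unsampled feedback started from $\xi$. Since $K$ is bounded, $\mathbb E|x^*(t)|^4\le C|\xi|^4$. Since $K$ is uniformly Hölder continuous, there is $\nu\in(0,1]$ such that
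$$\mathbb E|u^*(t)-u^*(t_i)|^2\le Ch_k^\nu|\xi|^2\qquad\text{on }[t_i,t_{i+1}).$$
For $t_i>0$,
$$
|u(t)-u^*(t)|\le C|\bar x(t_i)-x^*(t_i)|+|u^*(t_i)-u^*(t)|+h_k|r(t)| .
$$
The initial interval $[0,h_0)$ contributes at most $Ch_0(1+|\xi|^2)$ to $\mathbb E\int|u-u^*|^2dt$. Gronwall's inequality now gives, over the block,
$$\sup_t\mathbb E|\bar x-x^*|^2+\mathbb E\int|u-u^*|^2dt\le Ch_k^\nu(1+|\xi|^2).$$
The constants are uniform by Theorem 1 and the compactness of $\mathcal K$. The Cauchy–Schwarz inequality gives the claim with $\omega(h)=Ch^{\nu/2}$. ∎

**Proof of Theorem 3** *Lower bounds.* By (3) and (6), every controller satisfies
$$\int J_T\,d\rho\ge V_T(\rho)$$
for every law $\rho$ carried by one class and every $T<\infty$. Monotone convergence extends this to $T=\infty$. Taking $\rho=\pi_{\bar\sigma}$ and integrating gives "$\ge$" in (11). If $J_T\le b+\lambda'a$ on $\mathcal K$, integration against $\rho$ gives $\lambda'\ge\lambda$, which is "$\ge$" in (12).

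*Upper bounds for $T<\infty$.* For Problem (B), Theorem 1 shows that the cost of $u_{\rho_0}$, averaged over a class, is $V_T(\pi_{\bar\sigma})$. For Problem (M), definition (10) gives $g\le0$ in Lemma 3. Hence the cost of $u_{\rho_0}$ is at most $b+\lambda a$ at every member of the class. By Lemma 7, Algorithm 1 reproduces these costs up to an error that tends to zero with $h_0$, uniformly on $\mathcal K$. Since $\min a>0$, both formulas follow.

*Upper bounds for $T=\infty$.* Let $0<\varepsilon\le c$ and $\gamma=2c$. By Lemma 4, we can choose $T_0$ such that, for all $\sigma$ and $\rho$,
$$P^{T_0,\gamma}_{\sigma,\rho}\le P^\infty_{\sigma,\rho}+\varepsilon I\le\gamma I. \tag{13}$$
For a given $\sigma$, let $j_k$ be the expected running cost of block $k$, and let $s_k=\gamma\,\mathbb E|\bar x(kT_0)|^2$.

For $k\ge1$, Lemma 3 with $f=0$ and (13) bound the cost of $u_{\rho_k}$, including the terminal term, by $\gamma|\bar x(kT_0)|^2$ at every member of the class. Once $h_0,\dots,h_{k-1}$ are fixed, $s_k$ is bounded on $\mathcal K$. By Lemma 7 we can therefore choose $h_k$ such that
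$$j_k+s_{k+1}\le s_k+2^{-k}\varepsilon\qquad\text{for all }\sigma\in\mathcal K.$$
Summing over $k\ge1$ gives $J_\infty(\sigma)\le j_0+s_1+\varepsilon$.

The quantity $j_0+s_1$ is the cost of block $0$ with terminal weight $\gamma$. Put $c'=1+\max_{\mathcal K}|x_0|^2$ and take $h_0$ small. By (13) and the finite-horizon argument, in Problem (B) the $\pi$-average of $j_0+s_1$ is at most $\int V_\infty(\pi_{\bar\sigma})\,d\pi+c'\varepsilon$. In Problem (M), $j_0+s_1\le b+\lambda a+c'\varepsilon$ on $\mathcal K$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

**Remark 2.** Suppose that $\theta(\sigma,\sigma')=0$ within every class. Then the infimum of the worst-case regret is zero: one controller comes arbitrarily close, on all of $\mathcal K$, to the optimal cost with known matrices and measured state. In general, all unavoidable regret comes from the $d$ numbers $\theta$.

**Remark 3.** For $T<\infty$, the value (11) is also approached by controllers that use finitely many output samples. Replace the finitely many functionals $v_i$ of Algorithm 1, starting from the last, by bounded continuous functions of finitely many samples. Such functions are dense in $L^2$ under the joint law of $(\sigma,w)$. At each replacement the later functionals are already bounded and continuous, so the Bayes cost changes arbitrarily little. The resulting cost is also continuous as errors in the samples tend to zero. We claim no rate for this approximation.

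## 6 EXAMPLES

Take the system simulated in [6],
$$
A=\begin{bmatrix}0&-0.6\\0.6&-0.3\end{bmatrix},\quad B=\begin{bmatrix}0.05\\0.01\end{bmatrix},\quad C=\begin{bmatrix}-0.02&0.03\\-0.05&0.02\end{bmatrix},\quad D=\begin{bmatrix}0.001\\0.03\end{bmatrix},
$$
and measure only $y=x_2$. Then $HD=0.03$, so a small compact neighbourhood $\mathcal K$ of this system satisfies Assumption 1(a). In the proof of Theorem 2,
$$\Gamma(t,v)=-0.05x_1+0.02x_2+0.03v,\qquad\theta_0=1/3.$$
All twelve entries of $A,B,C,D$ are unknown, as are $H$ and $x_0$. After the first probing interval, the uncertainty that matters for control is the line $(A+\theta C,\,B+\theta D)$. Equation (5) consists of three scalar equations in one space variable.

The next result shows that Assumption 1 cannot simply be dropped.

**Proposition 1** Let $d=n$ and $T<\infty$. Let $\pi$ be uniform on two systems $\sigma_\pm$ that differ only in $B$, with $H$ invertible. Suppose that $GG^\top(x,v)\ge c_0I$, with $c_0>0$, for all $v$ and all $x$ in a neighbourhood of $x_0$. Suppose also that the optimal inputs $u^*_\pm$ of the two known systems differ at time $0$. Then $\sigma_+\not\sim\sigma_-$, but the infimum in Problem (B) is strictly larger than the average of the two known-model optimal costs. Thus (11) fails.

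**Proof** If $\sigma_+\sim\sigma_-$, comparing the Markov parameters $HAx_0$ gives $G(x_0,0)\theta=0$. Then $\theta=0$ and $B_+=B_-$, a contradiction.

Suppose that a sequence of controllers approaches the average of the two optimal costs. By (8) with $\mu=\delta_0$ and Gronwall's inequality, in each system the inputs and states converge in mean square to the optimal ones, the states uniformly in time.

Let $\mathcal E$ be the event that the mean of $u$ over $[0,\tau]$ is closer to $u_+^*(0)$ than to $u^*_-(0)$. This event is determined by $y|_{[0,\tau]}$. For small $\tau$ and controllers far enough along the sequence,
$$\mathbb P_+(\mathcal E)\ge0.9,\qquad\mathbb P_-(\mathcal E)\le0.1,\qquad\mathbb E_+\int_0^\tau|u|^2dt\le C\tau,$$
with $C$ independent of $\tau$. Moreover, under $\sigma_+$ the state leaves the neighbourhood before $\tau$ with probability at most $0.1$.

Put $\varphi=G^{-1}(B_+-B_-)u$ up to the exit time, and $\varphi=0$ afterwards. Until that time, the closed loop of $\sigma_+$ driven by $w$ coincides with that of $\sigma_-$ driven by $w+\int\varphi\,dt$. On $[0,\tau]$, the law of the latter driver has relative entropy at most $\frac12\mathbb E_+\int_0^\tau|\varphi|^2dt\le C'\tau$ with respect to Wiener measure. Pinsker's inequality gives
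$$0.8\le\mathbb P_+(\mathcal E)-\mathbb P_-(\mathcal E)\le0.1+\sqrt{C'\tau/2},$$
which is false for small $\tau$. ∎

We give two instances, with $H=Q=I$ and $R=1$.

- Let $dx=\pm u\,dt+x\,dw$ and $x_0=1$. The optimal inputs at time $0$ are $\mp P(0)\neq0$. So the condition $HD\ne0$ cannot be removed from (a).
- Let $n=d=2$, $A=0$, $B_\pm=\pm e_1$, $x_0=e_1$ and $G=\begin{bmatrix}u&-x_1\\x_1&u\end{bmatrix}$. Then $GG^\top=(u^2+x_1^2)I$. The Riccati solution is diagonal, and the optimal inputs at time $0$ are $\mp P_{11}(0)/(1+\mathrm{tr}\,P(0))\ne0$. The hypotheses persist under small perturbations of $B_\pm$ and of the common coefficients. So every open dense set of systems contains such a pair, and $d<n$ in (b) cannot be weakened to $d\le n$ by any other genericity condition.

## 7 CONCLUSION

We have found the exact Bayes and minimax costs of model-free SLQ control over compact sets of systems with one Brownian motion and $HD\neq0$, and of generic systems with fewer Brownian motions than states. The infinite-horizon result requires exact observability and bounded value iterates. In these problems, probing can be made arbitrarily cheap, and the unavoidable cost of learning is computed from one Riccati equation in $d$ space variables.

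The infima are approached, and we do not claim that they are attained. The probing signal has small energy but is unbounded, and the exact formulas concern a noise-free output. The optimal cost at a fixed sampling rate or sensor noise level remains open, as does the dual control problem for systems such as those in Proposition 1.
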